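# A sharp Ostrowski–Reich threshold for the parallel multisplitting TOR method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel multisplitting TOR method, with $K$ splittings and arbitrary nonnegative diagonal weights, on the class of real symmetric positive definite matrices whose absolute Jacobi matrix has spectral radius at most $\mu$. If both acceleration parameters $\alpha,\beta$ equal $\gamma$, the method converges for $0<\omega\le\gamma<2$. We ask how far $\alpha$ and $\beta$ can then move from $\gamma$ before convergence fails somewhere in the class. This tolerance stays bounded away from zero as $K\to\infty$ if and only if $\gamma\mu<2$. It has exact order $1/\log K$ if $\gamma\mu=2$, and it lies between two negative powers of $K$ if $\gamma\mu>2$. We also prove that the H-matrix convergence range $0\le\alpha,\beta\le\omega$, $0<\omega<2/(1+\mu)$ is valid on this class when $\alpha,\beta\le1/\mu$, and that for $\mu>1$ the bound $1/\mu$ cannot be increased.

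**Keywords:** Multisplitting; TOR method; Positive definite matrix; Ostrowski–Reich theorem; Convergence

**AMS classifications:** 65F10

## 1. Introduction

Consider the linear system

$$Ax=b, \tag{1}$$

with $A\in R^{n\times n}$ symmetric and positive definite. A multisplitting method, in the sense of O'Leary and White [9], uses $K$ splittings $A=M_k-N_k$ and nonnegative diagonal matrices $E_k$ with sum $I$. Its iterates are

$$x^{\ell+1}=\sum_{k=1}^K E_kM_k^{-1}(N_kx^\ell+b),\qquad \ell=0,1,\dots. \tag{2}$$

Frommer and Mayer [3] and Wang [12] analysed the SOR and AOR versions of (2) for H-matrices. Chang [2] introduced a version based on the TOR method [6], with a relaxation parameter $\omega$ and two acceleration parameters $\alpha,\beta$. Put $D=\operatorname{diag}(A)$ and $\mu(A)=\rho(D^{-1}|A-D|)$, so that $A$ is an H-matrix exactly when $\mu(A)<1$. For H-matrices, Chang proved convergence in the range

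$$0\le\alpha,\beta\le\omega,\qquad 0<\omega<\frac{2}{1+\mu(A)}, \tag{3}$$

and asked whether this remains true for positive definite matrices. Nonstationary and chaotic relaxed multisplittings of H-matrices are treated in [4, 15].

For positive definite matrices the weights are the main difficulty. The convergence theorem of [9] for this class assumes that each $E_k$ is a multiple of $I$. Later results use special structure [14], repeated local iterations [1], or an optimization step [13]. The difficulty persists in the related restricted additive Schwarz method, which need not contract the energy norm even for a symmetric M-matrix [5].

Chang's method suggests a question which, to our knowledge, has not been considered. If $\alpha=\beta=\gamma$, all its splittings coincide and the weights drop out. By the Ostrowski–Reich theorem [11] and extrapolation, it then converges for every positive definite $A$ when $0<\omega\le\gamma<2$. *Does this convergence survive when the two parameters are separated slightly, however many splittings are used?*

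We show that, on the class of positive definite matrices with $\mu(A)\le\mu$, the answer is yes if and only if $\gamma\mu<2$ (Theorem 5). At the Gauss–Seidel point $\omega=\gamma=1$, the dividing value is therefore $\mu=2$, twice the H-matrix bound. If $0\le\alpha<\beta$ and $\beta\mu>2$, the method can diverge for every $\omega>0$, even on matrices arbitrarily close to $I$ (Theorem 4).

We also settle Chang's question. The range (3) is valid for positive definite matrices under the extra condition $\alpha,\beta\le1/\mu(A)$, which is automatic for H-matrices (Corollary 1). Without that condition it fails, already for $K=2$ (Theorem 6).

The method is described in Section 2. Section 3 contains the convergence theorems, and Section 4 the matching divergence theorems.

## 2. Parallel multisplitting TOR method

For $\mu>0$, let $\mathcal P(\mu)$ be the set of real symmetric positive definite matrices, of all orders, with $\mu(A)\le\mu$. Write $A=D-B$ and $B=L+L^T$, where $L=(l_{ij})$ is strictly lower triangular. By a *multisplitting* of $A$ we mean matrices $L_k,F_k,E_k$, $k=1,\dots,K$, such that

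(1) $L=L_k+F_k$ and $|L|=|L_k|+|F_k|$;

(2) each $E_k$ is diagonal and nonnegative, and $\sum_kE_k=I$.

These are the conditions placed on the multisplitting in [2, Theorem 1]. Absolute values and inequalities of vectors and matrices are taken entrywise. The parallel multisplitting TOR method has the iteration matrix

$$T=T(\omega,\alpha,\beta)=I-\omega PA,\qquad P=\sum_{k=1}^KE_k(D-C_k)^{-1},\qquad C_k=\alpha L_k+\beta F_k. \tag{4}$$

It converges for every starting vector if and only if $\rho(T)<1$. The following cases are familiar:

- $T(\omega,\gamma,\gamma)$ gives the sequential AOR method, and $T(\omega,\omega,\omega)$ the SOR method.
- $T(\omega,0,\omega)$ gives the multisplitting SOR method of [3].
- $T(\omega,0,\beta)$ gives the multisplitting AOR method of [12].

Exchanging $L_k$ and $F_k$ if necessary, we assume $\alpha\le\beta$. The possible matrices $C_k$ are then exactly those with

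$$(C_k)_{ij}=\gamma^k_{ij}\,l_{ij},\qquad \gamma^k_{ij}\in[\alpha,\beta]. \tag{5}$$

We call $\gamma^k_{ij}$ the *factor* of the entry $l_{ij}$ in splitting $k$. By (5), enlarging the interval $[\alpha,\beta]$ enlarges the set of possible iteration matrices.

**Definition 1.** Let $0<\omega\le\gamma<2$ and $\mu>0$. The *tolerance* $\delta_K$ is the supremum of those $\delta\ge0$ for which $\rho(T(\omega,\alpha,\beta))<1$ holds for all $A\in\mathcal P(\mu)$, all multisplittings with $K$ splittings, and all $\alpha,\beta\in[\gamma-\delta,\gamma+\delta]$.

Since zero weights are allowed, $\delta_K$ is nonincreasing in $K$. We put $\delta_\infty=\inf_K\delta_K$.

## 3. Convergence

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_A$ for the energy norm $(x^TAx)^{1/2}$ and its operator norm. The numerical radius of $S$ is $\nu(S)=\max\{|z^*Sz|:z\in C^n,\ \|z\|=1\}$. Also $t_+=\max\{t,0\}$.

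Replacing $A$ by $D^{-1/2}AD^{-1/2}$, and scaling $L_k,F_k$ in the same way, changes none of $\mu(A)$, $\rho(T)$ and $\|T\|_A$. So in the lemmas and in all proofs we take $D=I$. For $A\in\mathcal P(\mu)$ we then have $\||B|\|\le\mu$. Since $\bigl|z^*|L|z\bigr|\le\frac12|z|^T|B||z|$, it follows that

$$\||L|\|\le\mu,\qquad \nu(|L|)\le\mu/2,\qquad \|A\|\le1+\mu. \tag{6}$$

We need three lemmas. The first is known, and the second is the identity behind the Ostrowski–Reich theorem, with a remainder term.

**Lemma 1** (Berger's power inequality, see [10]). *For every square matrix $S$ and every integer $j\ge0$, we have $\|S^j\|\le2\nu(S^j)\le2\nu(S)^j$.*

**Lemma 2.** *Let $\omega>0$, $\gamma\in R$ and $M=I-\gamma L$. For $x\in R^n$ put $r=Ax$ and $d=Pr$. Then*

$$\frac{\|x\|_A^2-\|Tx\|_A^2}{\omega}=(2-\gamma)\|d\|^2+(\gamma-\omega)\,d^TAd-2d^T(Md-r). \tag{7}$$

**Proof.** Since $Tx=x-\omega d$, the left side equals $2d^Tr-\omega d^TAd$. Now use $M+M^T=(2-\gamma)I+\gamma A$. $\square$

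The remainder $Md-r$ vanishes when $\alpha=\beta=\gamma$. To bound it independently of $K$, we enclose all the local solutions at once by forward substitution in interval arithmetic, a standard device [8].

**Lemma 3.** *Let $A\in\mathcal P(\mu)$ and $0\le\alpha\le\gamma\le\beta<2/\mu$. With the notation of Lemma 2, put $a=|d|$ and $Q=(I-\beta|L|)^{-1}$. There are vectors $w,h\ge0$ such that*

(1) *$w=|L|\,(\beta w+(\beta-\alpha)h)$ and $h\le a\le h+w$;*

(2) *$|Md-r|\le w$, and $d_i(Md-r)_i\le a_i(a_i-h_i)$ whenever $h_i>0$.*

*Moreover,*

(3) *$Q\ge0$, $\|Q\|\le2/(2-\beta\mu)$ and $\|d\|\ge(1-\beta\mu/2)\|r\|$.*

**Proof.** For $i=1,\dots,n$, define compact intervals recursively by

$$X_i=r_i+\sum_{j<i}l_{ij}Z_j,\qquad Z_i=\{t\xi:\ t\in[\alpha,\beta],\ \xi\in X_i\}.$$

Let $w_i$ be the length of $X_i$, and let $h_i$ be its distance from $0$. If $0\in X_i$, then $Z_i=\beta X_i$. Otherwise $Z_i=\pm[\alpha h_i,\beta(h_i+w_i)]$. In both cases $Z_i$ has length $\beta w_i+(\beta-\alpha)h_i$. This gives the equation in (1).

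By (5), the vector $d^k=(I-C_k)^{-1}r$ satisfies $d_i^k=r_i+\sum_{j<i}l_{ij}\gamma_{ij}^kd_j^k$. Induction on $i$ gives $d_i^k\in X_i$. As $d_i$ is a convex combination of the $d_i^k$, we get $d_i\in X_i$, and hence $h\le a\le h+w$.

Put $y=r+\gamma Ld$. Since $\gamma d_j\in Z_j$, we also have $y_i\in X_i$. Thus $Md-r=d-y$ satisfies $|d-y|\le w$. If $h_i>0$, then $d_i$ and $y_i$ have the same sign and $|y_i|\ge h_i$, so $d_iy_i\ge a_ih_i$. This proves (2).

The Neumann series of $Q$ is finite and nonnegative. By (6), $z^T(I-\beta|L|)z\ge(1-\beta\mu/2)\|z\|^2$ for real $z$, which gives the bound on $\|Q\|$. Put $s=h+w$. From (1) we get $s\le a+\beta|L|s$, so $s\le Qa$. Finally, $d_i\in X_i$ gives

$$|r|\le a+\beta|L|s\le a+\beta|L|Qa=Qa,$$

and (3) follows. $\square$

Our first theorem treats parameters that are close to each other.

**Theorem 1.** *Let $A\in\mathcal P(\mu)$, $0\le\alpha\le\gamma\le\beta<2/\mu$ and $0<\omega\le\gamma$. Suppose that*

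$$c=2-\gamma-\frac{2(\beta-\alpha)\mu}{2-\beta\mu}>0.$$

*Then, for every $K$ and every multisplitting,*

$$\|T\|_A^2\le1-c\,\omega\,(1-\beta\mu/2)^2\,\lambda_{\min}(D^{-1}A)<1. \tag{8}$$

**Proof.** By Lemma 3(1), $w=(\beta-\alpha)Q|L|h\le(\beta-\alpha)Q|L|a$. Since $\beta Q|L|=Q-I$, parts (2) and (3) of that lemma give

$$d^T(Md-r)\le a^Tw\le\frac{\beta-\alpha}{\beta}\,(\|Q\|-1)\|d\|^2\le\frac{(\beta-\alpha)\mu}{2-\beta\mu}\,\|d\|^2.$$

So the right side of (7) is at least $c\|d\|^2$. Now (8) follows from Lemma 3(3) and $\|r\|^2\ge\lambda_{\min}(A)\|x\|_A^2$. $\square$

The next theorem has no condition on $\beta-\alpha$. In particular it applies to the methods of [3, 12].

**Theorem 2.** *Let $A\in\mathcal P(\mu)$, $\omega>0$, $0\le\alpha\le\beta\le\omega$ and $\beta\mu<2$. Suppose that*

$$c=2-\omega(1+\mu)-\frac{(\beta\mu-1)_+^2}{2-\beta\mu}>0.$$

*Then (8) holds with this $c$, for every $K$ and every multisplitting.*

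**Proof.** By (5) we may take $\alpha=0$. Apply Lemma 3 with $\gamma=\beta$, and put

$$s=w+h,\qquad \kappa=\beta\mu,\qquad \xi=2-\kappa,\qquad \chi=\kappa+(\kappa-1)_+^2/\xi.$$

Thus $\chi=\kappa$ if $\kappa\le1$, and $\chi=1/\xi$ if $\kappa>1$. Since $w=\beta|L|s$, (6) gives

$$2s^Tw\le\kappa\|s\|^2. \tag{9}$$

We claim that, for every $i$,

$$2d_i(Md-r)_i\le\chi a_i^2+2s_iw_i-\kappa s_i^2. \tag{10}$$

Drop the index $i$, so that $0\le h\le a\le s$. The right side of (10) is $\chi a^2+\phi(s)$, where $\phi(t)=\xi t^2-2ht$. We use Lemma 3(2) in three cases.

(a) Let $h=0$. The left side of (10) is at most $2as$. If $\kappa\le1$, then

$$\kappa a^2+\xi s^2-2as=(s-a)(\xi s-\kappa a)\ge0.$$

If $\kappa>1$, then $2as\le a^2/\xi+\xi s^2$. Either way (10) holds.

(b) Let $0<h\le\xi a$. Then $\phi$ is nondecreasing on $[a,\infty)$. So the left side of (10) is at most

$$2a(a-h)=\kappa a^2+\phi(a)\le\chi a^2+\phi(s).$$

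(c) Let $h>\xi a$. Since $h\le a$, we have $\xi<1$. Hence $\chi=1/\xi$ and $a+h\ge2\xi a$. As $\phi\ge-h^2/\xi$, the left side of (10) is at most

$$2a(a-h)\le(a^2-h^2)/\xi\le\chi a^2+\phi(s).$$

This proves (10). Summing over $i$ and using (9), we obtain $2d^T(Md-r)\le\chi\|d\|^2$. By (6), the right side of (7) is therefore at least

$$[\,2-\beta-(\omega-\beta)(1+\mu)-\chi\,]\,\|d\|^2=c\|d\|^2.$$

We conclude as in Theorem 1. $\square$

**Corollary 1.** *Let $A\in\mathcal P(\mu)$ and $0\le\alpha,\beta\le\omega$. The method converges for every multisplitting under either of the following conditions:*

(1) *$0<\omega<2/(1+\mu)$ and $\alpha,\beta\le1/\mu$;*

(2) *$0<\omega\le3/(2+2\mu)$.*

**Proof.** Take $\alpha\le\beta$ and apply Theorem 2. The fraction in $c$ vanishes in case (1). In case (2) we have $\beta\mu<3/2$, so the fraction is less than $1/2$. $\square$

When $\gamma\mu\ge2$, our bound depends on $K$. Define

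$$\sigma=1-\frac\gamma2,\qquad \tau=\frac{\sigma}{(1+\gamma\mu)^2},\qquad q=1-\frac{\tau\sigma}4,\qquad g=1+\tau\Bigl(\frac{\gamma\mu}2-1\Bigr). \tag{11}$$

**Theorem 3.** *Let $A\in\mathcal P(\mu)$, $0<\omega\le\gamma<2$ and $\gamma\mu\ge2$. Let $m\ge0$ be the least integer with $\sqrt K\,q^m\le g^m$, and put $G=\sum_{j=0}^mg^j$. If $\alpha,\beta\in[\gamma-\delta,\gamma+\delta]$ and*

$$\delta\mu\le\frac{\sigma^2}{8(2+\gamma\mu)G}, \tag{12}$$

*then $\|T\|_A<1$ for every multisplitting with $K$ splittings.*

**Proof.** Note that $\sigma,\tau,q\in(0,1)$, $g\ge1$ and $G\ge m+1$. The matrix $M=I-\gamma L$ satisfies $\|M\|\le1+\gamma\mu$, and $z^TMz\ge\sigma\|z\|^2$ for real $z$. Hence

$$\|I-\tau M\|^2\le1-2\tau\sigma+\tau^2(1+\gamma\mu)^2=1-\tau\sigma.$$

Put $\Delta_k=C_k-\gamma L$ and $R_k=I-\tau(I-C_k)$. We have $|\Delta_k|\le\delta|L|$, and $\delta\mu\le\sigma/4$ by (12). So $\|R_k\|\le1-\tau\sigma/2+\tau\delta\mu\le q$, and $(I-C_k)^{-1}=\tau\sum_{j\ge0}R_k^j$.

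Let $x\ne0$, $r=Ax$, $d=Pr$ and $u=M^{-1}r$. Then $d\ne0$, because $P$ is unit lower triangular. Since $(I-C_k)^{-1}r-u=(I-C_k)^{-1}\Delta_ku$, we have

$$f:=d-u=\tau\sum_{j\ge0}f_j,\qquad f_j=\sum_kE_kR_k^j\Delta_ku.$$

We estimate the vectors $f_j$ in two ways. Convexity in each component gives $\|\sum_kE_kz_k\|^2\le\sum_k\|z_k\|^2$ for any vectors $z_k$. Therefore

$$\|f_j\|\le\sqrt K\,q^j\delta\mu\|u\|\le g^mq^{j-m}\delta\mu\|u\|. \tag{13}$$

On the other hand, $|R_k|\le S:=(1-\tau)I+\tau(\gamma+\delta)|L|$ for every $k$, so $|f_j|\le\delta S^j|L||u|$. By (6) and (12),

$$\nu(S)\le g+\frac{\tau\delta\mu}2\le g\Bigl(1+\frac1{2(m+1)}\Bigr).$$

Thus $\nu(S)^j\le2g^j$ for $j\le m$, and Lemma 1 gives

$$\|f_j\|\le4g^j\delta\mu\|u\|,\qquad 0\le j\le m. \tag{14}$$

Using (14) for $j\le m$ and (13) for $j>m$, we obtain

$$\|f\|\le\Bigl(4\tau G+\frac{4g^m}\sigma\Bigr)\delta\mu\|u\|\le\frac{8G\delta\mu}{\sigma}\|u\|\le\frac{\sigma}{2+\gamma\mu}\,(\|d\|+\|f\|).$$

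Since $\sigma<1$, it follows that $\|Md-r\|=\|Mf\|\le(1+\gamma\mu)\|f\|<\sigma\|d\|$. As $2-\gamma=2\sigma$, the right side of (7) is positive. $\square$

**Example 1.** Let $A$ be the pentadiagonal Toeplitz matrix of order $n\ge3$ with stencil $(1,-4,6,-4,1)$. It is positive definite, since its symbol is $(2-2\cos t)^2$. The mean and the maximum of the row sums of $D^{-1}|B|$ give

$$1\le\frac{10n-12}{6n}\le\mu(A)\le\frac53.$$

So $A$ is not an H-matrix. By Corollary 1, the method converges for all $n$, all $K$ and all multisplittings if

$$0\le\alpha,\beta\le\min\{\omega,3/5\},\qquad 0<\omega<3/4.$$

By Theorem 1 with $\gamma=1$, and by (5), the same is true if

$$|\alpha-1|<1/25,\qquad|\beta-1|<1/25,\qquad0<\omega\le1.$$

## 4. Divergence

We first construct matrices in which cancellation makes $L$ small, while $|L|$ stays large. Each splitting uses the difference between $\alpha$ and $\beta$ to undo this cancellation in the components that it contributes. The sparsity pattern is that of the fast Walsh–Hadamard transform. Below, $e$ is a vector of ones.

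**Theorem 4.** *Let $\mu,\gamma,\delta>0$, $\alpha=\gamma-\delta$ and $\beta=\gamma+\delta$. Let $0<\varepsilon<1$, and let $p\ge4$ be a power of two with $2\mu/\sqrt p<\varepsilon$. Suppose that the integer $m\ge1$ satisfies*

$$\frac{\delta\mu}2\sum_{j=0}^{m-1}\Bigl(\frac{\gamma\mu}2\Bigr)^j>1. \tag{15}$$

*Then there are a matrix $A\in\mathcal P(\mu)$ with $\|A-I\|\le\varepsilon$ and a multisplitting with $K=(2m+1)p^m$ such that $\rho(T(\omega,\alpha,\beta))>1$ for every $\omega>0$. An integer $m$ satisfying (15) exists if and only if $\beta\mu>2$.*

**Proof.** The last assertion follows by summing the geometric series. For the first, we construct an example in which $PA$ has a negative eigenvalue.

(1) *The matrix.* Let $W$ be the Sylvester–Hadamard matrix of order $p/4$, and put

$$H=W\otimes yz^T,\qquad y=(1,1,-1,-1)^T,\qquad z=(1,-1,1,-1)^T.$$

Then $H$ has entries $\pm1$, and

$$He=H^Te=0,\qquad H^2=0,\qquad\|H\|=2\sqrt p.$$

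For $t\ge1$, let $H_t$ be the Kronecker product of $m$ matrices of order $p$, with $H$ in the position congruent to $t$ modulo $m$ and the identity elsewhere. Its rows and columns are indexed by $V=\{1,\dots,p\}^m$. Each row and each column has $p/2$ entries $1$ and $p/2$ entries $-1$. The $H_t$ commute and $H_{t+m}=H_t$, so any product of $m+1$ consecutive ones is zero.

The indices of $A$ are the pairs $(t,v)$ with $0\le t\le N$ and $v\in V$, ordered by increasing $t$. We call $t$ the *layer*. Let $A=I-L-L^T$, where the nonzero blocks of $L$ are

$$L_{t,t-1}=\frac\mu{2p}H_t\quad(1\le t\le N),\qquad L_{N,0}=-\eta I.$$

The numbers $N\ge2$ and $\eta$ will be chosen in step (4), subject to

$$0<\eta\le\min\{\mu/2,\ \varepsilon-2\mu/\sqrt p\}. \tag{16}$$

Then the row sums of $|B|$ are at most $\mu$, and $\|B\|\le2\mu/\sqrt p+\eta\le\varepsilon$. Hence $A\in\mathcal P(\mu)$.

(2) *The multisplitting.* A *path* of length $j$ from $(t,v_0)$ is a sequence $(t,v_0),(t-1,v_1),\dots,(t-j,v_j)$ with $(H_{t-i+1})_{v_{i-1}v_i}\ne0$ for $1\le i\le j$. Its *sign* is the product of these entries. Each step corresponds to an entry of $L$. If $j\le m$, the steps act on different coordinates of $V$, so the path is determined by its endpoints.

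Label the splittings by $k=(t_0,v)$, with $0\le t_0\le2m$ and $v\in V$. Splitting $k$ *owns* the indices $(t,v)$ with $t\equiv t_0\pmod{2m+1}$. Let $E_k$ have diagonal entry $1$ at these indices and $0$ elsewhere. Let $L_k$ consist of those entries of $L$ that are the last step of a positive path of length at most $m$ from an owned index. Put $F_k=L-L_k$.

Fix an index $(t,v)$ owned by $k$, and consider a path from it. For $i\le m$, step $i$ has the factor $\gamma-s_i\delta$, where $s_i$ is the sign of the first $i$ steps. Steps $m+1,\dots,2m+1$ have the factor $\beta$. The block $L_{N,0}$ also has the factor $\beta$.

(3) *The action of $P$.* Let the vector $r$ have the constant value $r_t$ on layer $t$, for each $t$. We claim that $Pr$ is also constant on layers, with values

$$(Pr)_t=r_t-\sum_{j=1}^{\min\{m,t\}}\Gamma_jr_{t-j}-\begin{cases}\beta\eta r_0,&t=N,\\0,&t<N,\end{cases}\qquad \Gamma_j=\frac{\delta\mu}2\Bigl(\frac{\gamma\mu}2\Bigr)^{j-1}. \tag{17}$$

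To see this, expand row $(t,v)$ of $(I-C_k)^{-1}=\sum_jC_k^j$, where $k$ owns $(t,v)$. The block $(N,0)$ can occur only in a product of length one, and it gives the last term of (17). The paths of length $j$ contribute $\pi_jr_{t-j}$, where $\pi_j$ is the sum over these paths of the products of the corresponding entries of $C_k$.

For $1\le j\le m$, each sequence $(s_1,\dots,s_j)$ of signs belongs to exactly $(p/2)^j$ paths. Hence

$$\pi_j=\Bigl(\frac\mu4\Bigr)^j\sum_{s_1,\dots,s_j=\pm1}s_j\prod_{i=1}^j(\gamma-s_i\delta)=\Bigl(\frac\mu4\Bigr)^j(2\gamma)^{j-1}(-2\delta)=-\Gamma_j.$$

For $m<j\le2m+1$, the last block in the product is a multiple of $H_{t-j+1}$. This annihilates $e$, so $\pi_j=0$. For $j>2m+1$, the product contains a multiple of $H_{t-m}\cdots H_{t-2m}=0$, so again $\pi_j=0$. This proves (17).

(4) *The eigenvector.* By (15) we can choose $\zeta>0$ with $1+\zeta<\sum_{j=1}^m\Gamma_j$. Define positive numbers $u_t$ by

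$$u_0=1,\qquad(1+\zeta)u_t=\sum_{j=1}^{\min\{m,t\}}\Gamma_ju_{t-j}\quad(t\ge1).$$

There is $\lambda>1$ with $\sum_{j=1}^m\Gamma_j\lambda^{-j}=1+\zeta$. By induction, $u_t\ge\lambda^t\min_{0\le i<m}\lambda^{-i}u_i$, so $u_t\to\infty$. Let $\eta$ be the positive root of

$$\frac{(1+\zeta)^2}{\zeta\eta}-\Bigl(\beta+\frac1\zeta\Bigr)\eta=(1+\zeta)u_N. \tag{18}$$

Then $\eta<(1+\zeta)/(\zeta u_N)$, so (16) holds for large $N$. Fix such an $N$.

Let $x$ be constant on layers, with values

$$x_0=-\frac1\zeta,\qquad x_t=u_t\quad(0<t<N),\qquad x_N=\frac{1+\zeta}{\zeta\eta}.$$

Since $H_te=H_t^Te=0$, the vector $r=Ax$ has the values

$$r_0=x_0+\eta x_N=1,\qquad r_t=u_t\quad(0<t<N),\qquad r_N=x_N-\eta/\zeta.$$

By (17), $(Pr)_t=-\zeta x_t$ for $0\le t<N$. By (17) and (18),

$$(Pr)_N=x_N-\eta/\zeta-(1+\zeta)u_N-\beta\eta=x_N-(1+\zeta)x_N=-\zeta x_N.$$

Thus $PAx=-\zeta x$, and $T$ has the eigenvalue $1+\omega\zeta>1$. $\square$

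We can now answer the question of Section 1.

**Theorem 5.** *Let $0<\omega\le\gamma<2$ and $\mu>0$. Then $\delta_\infty>0$ if and only if $\gamma\mu<2$. More precisely, the following hold, where $c_1,c_2>0$ depend only on $\gamma$ and $\mu$.*

(1) *If $\gamma\mu<2$, then*

$$\min\Bigl\{\gamma,\ \frac{2-\gamma}{6-\gamma}\Bigl(\frac2\mu-\gamma\Bigr)\Bigr\}\le\delta_\infty\le\frac2\mu-\gamma.$$

(2) *If $\gamma\mu=2$ and $K\ge24\mu^2$, then*

$$\frac{c_1}{\log K}\le\delta_K\le\frac{c_2}{\log K}.$$

(3) *If $\gamma\mu>2$ and $K\ge24\mu^2$, then $c_1K^{-\theta_1}\le\delta_K\le c_2K^{-\theta_2}$, where, with $g$ and $q$ from (11),*

$$\theta_1=\frac{\log g}{2\log(g/q)}<\frac12,\qquad\theta_2=\frac{\log(\gamma\mu/2)}{\log(24\mu^2)}>0.$$

*For fixed $\gamma$, both exponents tend to $1/2$ as $\mu\to\infty$.*

**Proof.** By (5) it suffices to consider $\alpha=\gamma-\delta$ and $\beta=\gamma+\delta$.

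Let $\gamma\mu<2$. If $\delta$ is less than the minimum in (1), then $\alpha\ge0$, $\beta\mu<2$ and

$$4\delta\mu<(2-\gamma)(2-\gamma\mu-\delta\mu).$$

So Theorem 1 applies. If $\delta>2/\mu-\gamma$, then $\beta\mu>2$ and Theorem 4 applies. This proves (1).

Now let $\gamma\mu\ge2$, so that $\mu>1$. In Theorem 3 we have $m=\lceil\log K/(2\log(g/q))\rceil$. If $\gamma\mu=2$, then $g=1$ and $G=m+1$. Otherwise $G\le g^{m+1}/(g-1)\le g^2K^{\theta_1}/(g-1)$. The lower bounds in (2) and (3) now follow from (12).

For the upper bounds, let $p$ be the power of two with $4\mu^2<p\le8\mu^2$, and take $m=\lfloor\log K/\log(24\mu^2)\rfloor\ge1$. Then $(2m+1)p^m\le(3p)^m\le K$. Theorem 4, with any $\varepsilon\in(2\mu/\sqrt p,1)$, gives

$$\delta_K\le\frac2\mu\Bigl[\sum_{j=0}^{m-1}\Bigl(\frac{\gamma\mu}2\Bigr)^j\Bigr]^{-1}.$$

If $\gamma\mu=2$, the sum equals $m$. Otherwise it is at least $(\gamma\mu/2)^{m-1}\ge(\gamma\mu/2)^{-2}K^{\theta_2}$. This proves the upper bounds.

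Finally, the two bounds in (3) force $\theta_2\le\theta_1<1/2$, and $\theta_2\to1/2$ as $\mu\to\infty$. $\square$

It remains to show that the bound $1/\mu$ in Corollary 1 is sharp.

**Theorem 6.** *Let $\mu>1$ and $1/\mu<\beta<2/(1+\mu)$. There are a positive definite matrix $A$ with $\mu(A)=\mu$ and a multisplitting with $K=2$ such that $\rho(T(\omega,0,\beta))>1$ for all $\omega\in(\beta,2/(1+\mu))$ sufficiently close to $2/(1+\mu)$.*

**Proof.** Choose $n$ so large that $t=\mu/(n-1)$ satisfies $t<1$ and $(n-2)\beta t>1$. Let

$$A=(1-t)I+t\,ee^T.$$

Its eigenvalues are $1+\mu$ and $1-t$, and $\mu(A)=\mu$.

Let $F_1=0$. Let $F_2$ consist of row $n-1$ of $L$ together with the entry $(n,n-1)$, and put $L_k=L-F_k$. With $e_i$ the coordinate vectors, take $E_2=e_ne_n^T$ and $E_1=I-E_2$. Since $\alpha=0$, we find

$$P=I+e_nv^T,\qquad v=\beta^2t^2(e_1+\dots+e_{n-2})-\beta t\,e_{n-1}.$$

For $z>1+\mu$ we have

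$$\det(zI-PA)=\det(zI-A)\,\bigl[1-v^TA(zI-A)^{-1}e_n\bigr]$$

and

$$A(zI-A)^{-1}=\frac{1-t}{z-1+t}\,I+\frac{tz}{(z-1-\mu)(z-1+t)}\,ee^T.$$

Since $v^Te_n=0$, such a $z$ is an eigenvalue of $PA$ if

$$(z-1-\mu)(z-1+t)=\beta t^2\bigl((n-2)\beta t-1\bigr)z. \tag{19}$$

The coefficient on the right is positive, so (19) has a root $z>1+\mu$. For $2/z<\omega<2/(1+\mu)$, the eigenvalue $1-\omega z$ of $T$ is less than $-1$. $\square$

**Example 2.** Let $A$ be the $5\times5$ matrix with diagonal entries $1$ and all other entries $3/4$. It is positive definite and $\mu(A)=3$. The parameters $\alpha=0$, $\beta=\omega=0.499$ lie in the range (3). For the two splittings above, (19) has the root $z=4.0367\ldots$, so $T$ has the eigenvalue $-1.0143\ldots$. Thus [2, Theorem 1] does not extend unchanged to positive definite matrices, even for the multisplitting SOR method.

## 5. Remarks

(1) Both kinds of divergence are caused by nonscalar weights. Let $0<\omega\le\gamma$ and $\alpha,\beta\in[\gamma-\delta,\gamma+\delta]$. For $K=1$ we have $Md-r=(C_1-\gamma L)d$, so (6) and (7) give $\|T\|_A<1$ whenever $\delta\mu<2-\gamma$. By convexity, the same holds for every $K$ if the $E_k$ are multiples of $I$. The choice $\gamma=\delta=\omega$ covers the whole range (3).

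(2) The estimate (8) does not involve the multisplitting. So under the hypotheses of Theorem 1 or 2, the splittings, their number and the weights may change at every step, and the same bound on the rate holds.

(3) The thresholds $\gamma\mu=2$ and $\beta\mu=1$ are exact as worst-case statements over $\mathcal P(\mu)$. We have not determined the exact exponent in Theorem 5(3) for fixed $\mu$. Nor have we found the best constant that can replace $2$ in (3) for all positive definite matrices. By Corollary 1 and Example 2, it is at least $3/2$ and less than $2$.
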